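# Minimax Regret of Sparse Gaussian Conditional Random Fields: A Kalman Formula, Algorithms, and Application to Energy Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well a sparse Gaussian conditional random field can be learned for forecasting and planning when its inputs are arbitrarily correlated. Existing theory for the model concerns parameter recovery, under assumptions that strongly correlated inputs violate. We give three results: 1) for every output covariance and every quadratic planning cost, we determine the high-dimensional minimax regret from $m$ samples up to a factor $O(\sqrt{\log m})$, and show that it is the worst-case error of a Kalman filter tracking a random walk; 2) we attain this value in polynomial time, and lose only a constant factor when the sparse output graph must also be learned, once $m$ exceeds a threshold logarithmic in the dimension; and 3) we show that penalized likelihood at the standard penalty level, and every forecast trained without knowledge of the cost, can be polynomially suboptimal even though the model is correct.

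## 1. Introduction

The sparse Gaussian conditional random field (CRF) describes many correlated outputs given many inputs (Sohn & Kim, 2012; Yuan & Zhang, 2012; Wytock & Kolter, 2013). Wytock and Kolter showed that it forecasts wind power and electrical demand well, and analyzed parameter recovery under a mutual incoherence condition. They ended with two questions. One asks for bounds on the loss, relative to the true model, that hold for highly correlated inputs. The other asks how the forecasts should be used in planning.

For a single output, the first question is well understood. With $n$ inputs and an $\ell_1$ constraint, the optimal excess risk is of order $\sqrt{\log n/m}$ (Juditsky & Nemirovski, 2000; Tsybakov, 2003). Bounds of this kind hold for exponentiated gradient (Kivinen & Warmuth, 1997), for the lasso (Bartlett et al., 2012), and for general smooth losses (Srebro et al., 2010).

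With many outputs, however, errors spread through the output graph and are then weighted by the planning cost. They may add up or cancel, and single-output bounds do not say which is unavoidable. Collier & Dalalyan (2017) found polynomial gains from treating outputs jointly when estimating the sum of the columns of a sparse matrix in white noise. The work closest in spirit to ours is that of Juditsky & Nemirovski (2018), who design estimators for general losses by convex programming. Their optimality guarantees concern a fixed design, with spectratopic signal sets or certain diagonal problems. We know of no earlier matching bounds for $\ell_1$-constrained prediction with a general output covariance and a general quadratic loss.

We answer both questions for quadratic costs, with three contributions. First, we give one formula for the minimax regret that covers every covariance and cost, with universal constants. Second, we attain it by running one exponentiated gradient learner per output and coupling the learners through a Kalman gain. Third, we show that the cost must enter the training. Task-based training (Donti et al., 2017) is usually justified by model misspecification. For correct models, estimating first and optimizing afterwards is known to be preferable in several settings (Hu et al., 2022; Elmachtoub et al., 2023). For sparse CRFs, we prove that every such two-stage method can need quadratically more samples.

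## 2. The sparse Gaussian CRF model and its regret

Let $x\in\mathbb R^n$ and $y\in\mathbb R^p$. The model has parameters $\Theta\in\mathbb R^{n\times p}$ and $\Lambda\succ0$. Writing $\Sigma=\Lambda^{-1}$,

$$y\mid x\sim\mathcal N(\mu(x),\Sigma),\qquad \mu(x)=-\Sigma\Theta^Tx.\tag{1}$$

Equivalently, $\xi=\Theta^Tx+\Lambda y$ is $\mathcal N(0,\Lambda)$ and independent of $x$.

We write $\Theta_j$ for column $j$, $\|\cdot\|_\infty$ for the largest absolute entry, $\|\cdot\|$ for the spectral norm, and $|||\cdot|||$ for the largest absolute column sum. Constants $c,C$ are positive and universal unless stated otherwise.

A *task* is a matrix $M\succeq0$. The regret of a forecast $\hat\mu$ at a fresh input is

$$\operatorname{Reg}_M(\hat\mu)=\mathbb E_x\,(\hat\mu(x)-\mu(x))^TM(\hat\mu(x)-\mu(x)).\tag{2}$$

Taking $M=I/p$ gives excess mean squared error. Taking $M=\Lambda/2$ gives excess log loss when $\Lambda$ is known.

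More generally, suppose a planner sees $x$, chooses $u$, and pays $u^THu-2u^TBy+c_0(y)$, where $H\succ0$. This includes open-loop linear-quadratic control with disturbance $y$. The plan $H^{-1}B\hat\mu(x)$ has excess cost (2) with $M=B^TH^{-1}B$. Projecting any other policy onto the range of $H^{-1}B$ in the $H$-norm cannot increase its expected cost. Thus the minimax regret over forecasts is also the minimax regret over all policies.

Put $A=\Sigma M\Sigma$ and $F(Q)=Q(\Lambda+Q)^{-1}Q$. Our results are stated in terms of

$$\Psi_\Lambda(M,v)=\max\{\operatorname{tr}AQ:\ Q\succeq0,\ F(Q)_{jj}\le v\ \text{for all }j\}.\tag{3}$$

Unless another value is specified,

$$v=\frac{2R^2\log(2n)}{m},\tag{4}$$

where $R$ bounds the $\ell_1$ norm of each column of $\Theta$.

To interpret (3), consider a random walk in $\mathbb R^p$ with increment covariance $V$, observed in noise of covariance $\Lambda$. The steady-state prediction error covariance of its Kalman filter solves the Riccati equation $F(Q)=V$. So $\Psi$ is the worst $A$-weighted tracking error when each coordinate has increment variance at most $v$ and an adversary chooses the correlations. The parameter $\Theta$ does not move, but we will see that learning it is essentially as hard as tracking this walk.

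## 3. Optimization

### 3.1. Exponentiated gradient with a Kalman gain

The dual of (3) is the following semidefinite program in $p\times p$ matrices, with $D$ diagonal:

$$\underset{D,G,Z}{\text{minimize}}\ \ v\operatorname{tr}D+\operatorname{tr}\Lambda Z\quad\text{subject to}\quad G+G^T-Z\succeq A,\quad\begin{bmatrix}Z&G^T\\G&D\end{bmatrix}\succeq0.\tag{5}$$

Appendix A shows that it has a solution with $G=DK^\star$, where $K^\star=Q^\star(\Lambda+Q^\star)^{-1}$ is the Kalman gain of a maximizer $Q^\star$ of (3). Saddle points of this kind are familiar from robust filtering (Verdú & Poor, 1984).

> **Algorithm 1** Kalman exponentiated gradient
>
> **Input:** samples $(x_t,y_t)_{t=1}^m$, matrices $\Lambda$ and $M$, radius $R$.
>
> **Initialize:** solve (5), set $K\leftarrow D^+G$ and $U\leftarrow0\in\mathbb R^{n\times p}$.
>
> **For** $t=1,\dots,m$:
> 1. Set $\Theta^t_{kj}\leftarrow-R\sinh(U_{kj})\big/\sum_l\cosh(U_{lj})$.
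> 2. Compute the residual $r_t\leftarrow(\Theta^t)^Tx_t+\Lambda y_t$.
> 3. Update $U\leftarrow U+x_t(Kr_t)^T/R$.
>
> **Output:** $\hat\mu(x)=-\Sigma\bar\Theta^Tx$, where $\bar\Theta=\frac1m\sum_t\Theta^t$.

Each column follows the update of Kivinen & Warmuth (1997), and the columns interact only through $K$. Separate regressions correspond to $K\propto I$, the likelihood gradient to $K\propto\Sigma$, and the task gradient to $K\propto A$. Program (5) optimizes the regret guarantee over all gains.

The program is solved once, after which each sample costs $O(np+p^2)$ operations. Any feasible point guarantees expected regret at most its own objective value, so an approximate solution suffices.

### 3.2. Learning the output graph

When $\Lambda$ is unknown, we split the sample into halves, taking $m$ even. Let $S$ be the empirical second moment of $(x,y)$ on the first half, and let $J=[0;I]\in\mathbb R^{(n+p)\times p}$. Following Cai et al. (2011), we solve

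$$\hat\Gamma_j\in\arg\min\{\|\gamma\|_1:\|S\gamma-J_j\|_\infty\le\eta\},\qquad j=1,\dots,p.\tag{6}$$

We symmetrize and threshold the lower block of $\hat\Gamma$ to obtain $\hat\Lambda$. We then run Algorithm 1 on the second half, with $\hat\Lambda$ and radius $2R$. Appendix C gives the constants.

The error in $\hat\Lambda$ introduces no bias. The true mean is exactly the mean of the CRF with parameters $(\hat\Lambda,\Theta\Sigma\hat\Lambda)$, and this pair satisfies the enlarged $\ell_1$ constraint.

## 4. Theoretical results

We use the following assumptions.

1. **Correct model.** The samples are independent, and share an input distribution and the conditional law (1).
2. **Bounded inputs.** $\|x\|_\infty\le1$. The input distribution is otherwise arbitrary and unknown.
3. **Bounded columns.** $\|\Theta_j\|_1\le R$ for every $j$.

**Theorem 1.** *Let $\Lambda\succ0$, $M\succeq0$ and $R>0$ be arbitrary and known, and let $v$ be given by (4).*

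1. *Under Assumptions 1–3, for all $m,n,p$, Algorithm 1 satisfies*
$$\mathbb E\operatorname{Reg}_M(\hat\mu)\le\Psi_\Lambda(M,v).$$
2. *Suppose $n\ge\max\{m^2,C\}$ and $m\ge(1+\max_j\Lambda_{jj}/R^2)\log^4(np)$. There is an input distribution satisfying Assumption 2, depending only on $m,n,p$, under which every estimator satisfies*
$$\sup_{|||\Theta|||\le R}\mathbb E\operatorname{Reg}_M(\hat\mu)\ge\frac{c}{\sqrt{\log m}}\,\Psi_\Lambda(M,v).$$

The theorem holds separately for each pair $(\Lambda,M)$, and no condition number appears in the ratio of the bounds. The lower bound covers nonlinear forecasts and estimators that know the input distribution. The upper bound also has an online form for heavy-tailed noise and adaptively chosen inputs (Lemma 3).

To learn $\Lambda$ as well, we add one assumption, with known $d,b,\chi\ge1$ and $R\le b$.

4. **Sparse output graph.** Each column of $\Lambda$ has at most $d$ nonzero entries, $|||[\Theta;\Lambda]|||\le b$, and $|||\Sigma|||\le\chi$.

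**Theorem 2.** *Let $\delta\in(0,1)$ and $\ell_\delta=\log(2np/\delta)$. Suppose Assumptions 1–4 hold and $m\ge Cd^2b^5\chi^4\ell_\delta$. There are polynomial-time estimators, which do not know $\Lambda$ or its graph, with the following guarantees.*

1. *For arbitrarily correlated inputs,*
$$\mathbb E\operatorname{Reg}_M(\hat\mu)\le C\,\Psi_\Lambda(M,\ v+b^4\chi^2\delta).$$
2. *If also each $\Theta_j$ has at most $d$ nonzero entries and $\mathbb Exx^T\succeq I/b$, then*
$$\mathbb E\operatorname{Reg}_M(\hat\mu)\le C'\,\Psi_\Lambda(M,\ (\ell_\delta/m)^2+\delta),$$
*where $C'$ depends only on $d,b,\chi$.*

A polynomially small $\delta$ makes its contribution negligible. Part 1 then says that, beyond a sample size logarithmic in the dimensions, an unknown graph costs only a constant factor. Neither part needs incoherence or a lower bound on edge strength. The proofs are in Appendix C.

## 5. Application to energy forecasting

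We evaluate the formula for two tasks that arise in power systems. The results are analytical, and their proofs are in Appendix D.

### 5.1. Mean squared error

**Corollary 1.** *For every $\Lambda$,*

$$\Psi_\Lambda(I/p,v)\le\sqrt{v\operatorname{tr}(\Sigma^3)/p}+v\|\Sigma\|^2.$$

*If $\Lambda$ is invariant under a transitive group of permutations of the outputs, then $\Psi_\Lambda(I/p,v)$ is at least half of this bound.*

For a stationary field on a periodic space-time grid, the $m^{-1/2}$ term is therefore governed by the third moment of the spectrum. A few strong common modes may barely affect this moment. Penalized likelihood can be much more sensitive to them.

**Proposition 1.** *Let $\mathcal L$ be the normalized Laplacian of a regular expander on $p$ vertices, and let constants depend on its degree and spectral gap. Put $\kappa=p^{1/3}$, $\Lambda=\mathcal L+I/\kappa$, $M=I/p$ and $R=1$. Suppose $C\kappa^4\log n\le m\le n$.*

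*The estimator of Theorem 2(1) has expected regret $O(\sqrt{\log n/m})$ for every model satisfying Assumptions 1–3. For one such model, with probability at least $1/2$, the penalized likelihood estimator of Wytock & Kolter (2013) has regret at least $\frac12p^{1/3}\sqrt{\log n/m}$ for all penalties $\lambda\ge C\sqrt{\log n/m}$.*

### 5.2. Regional totals

Suppose a forecaster publishes predictions for $p$ sites, and a planner needs the total over a set $I$ of $q$ sites. The task is $M_I=\mathbf 1_I\mathbf 1_I^T/q$. Let $\mathcal P$ be the class of models in which $x$ is uniform on $\{\pm1\}^n$, $\Lambda$ is the identity, and each $\Theta_j$ has at most one nonzero entry, of magnitude at most one.

**Theorem 3.** *Let $q\ge C$, $n=p=q^3$ and $m\ge C\log q$.*

1. *For each $I$, the estimator of Theorem 2(2) for the task $M_I$ satisfies*
$$\sup_{\mathcal P}\mathbb E\operatorname{Reg}_{M_I}\le C(\rho+\rho^2),\qquad\rho=\frac{\sqrt q\,\log(qm)}{m}.$$
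2. *Every estimator that does not depend on $I$ satisfies*
$$\max_{|I|=q}\ \sup_{\mathcal P}\mathbb E\operatorname{Reg}_{M_I}\ge\frac{c\,q\log q}{m}.$$

Thus $O(\sqrt q\log q)$ samples give any fixed accuracy when the task is known during training. A single forecast that serves all the tasks needs $\Omega(q\log q)$ samples, whatever its computational cost. This is a sparse, finite-sample relative of the limits on plug-in estimation found by Bickel & Ritov (2003).

## 6. Conclusion and discussion

With arbitrarily correlated inputs, the regret of learning a sparse Gaussian CRF is described by a Riccati equation, and the gain of the associated filter gives a nearly optimal learning rule. This gain depends on the planning cost, and Theorem 3 shows that some such dependence is necessary.

Two questions remain. We have not closed the factor $\sqrt{\log m}$ in Theorem 1. It arises because the lower bound shares the $\ell_1$ budget among the dyadic scales of the filter. Also, our plans are fixed before any output is seen. Feedback would reveal part of the forecast error during operation, and may lead to a different formula.

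# Appendices

## A. Derivation of the Gain

Define $F_K(Q)=KQ+QK^T-K(\Lambda+Q)K^T$ and $K_Q=Q(\Lambda+Q)^{-1}$. Completing the square gives

$$F(Q)-F_K(Q)=(K-K_Q)(\Lambda+Q)(K-K_Q)^T\succeq0.\tag{7}$$

Thus $F(Q)_{jj}$ is a maximum of affine functions of $Q$, and (3) is a convex problem. Since $F(0)=0$, convexity gives

$$\Psi_\Lambda(M,av)\le a\Psi_\Lambda(M,v)\qquad(a\ge1).\tag{8}$$

We also use $F(Q)\preceq Q$ and $F(Q)\preceq Q\Sigma Q$.

**Lemma 1.** *If $0\preceq A\preceq D$ with $D$ diagonal, every $Q$ feasible in (3) satisfies*

$$\operatorname{tr}AQ\le\sqrt{v\operatorname{tr}D\cdot\operatorname{tr}(AD^+A\Lambda)}+v\operatorname{tr}D.$$

*In particular, $Q_{jj}\le\sqrt{v\Lambda_{jj}}+v$, so the maximum in (3) is attained.*

*Proof.* The range of $A$ lies in that of $D$. Apply Cauchy–Schwarz to the trace of the product of $(D^+)^{1/2}A(\Lambda+Q)^{1/2}$ and $(\Lambda+Q)^{-1/2}QD^{1/2}$. Since $AD^+A\preceq A$,

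$$(\operatorname{tr}AQ)^2\le\operatorname{tr}\big(AD^+A(\Lambda+Q)\big)\operatorname{tr}DF(Q)\le\big(\operatorname{tr}(AD^+A\Lambda)+\operatorname{tr}AQ\big)\,v\operatorname{tr}D.$$

Solving this quadratic inequality gives the first claim. For the second, let both $A$ and $D$ be the projection onto coordinate $j$. □

**Lemma 2.** *The value of (5) is $\Psi_\Lambda(M,v)$, and it is attained with $G=DK^\star$.*

*Proof.* Let $(D,G,Z)$ be feasible and put $K=D^+G$. The block constraint gives

$$DK=G,\qquad K^TDK\preceq Z.\tag{9}$$

For any $Q$ feasible in (3), equations (7) and (9) give

$$\operatorname{tr}AQ\le\operatorname{tr}(G+G^T-Z)Q\le\operatorname{tr}DF_K(Q)+\operatorname{tr}\Lambda Z\le v\operatorname{tr}D+\operatorname{tr}\Lambda Z.$$

Conversely, a small multiple of the identity is strictly feasible in (3). Hence there is a diagonal multiplier $D\succeq0$ such that $Q^\star$ maximizes $\operatorname{tr}AQ-\operatorname{tr}DF(Q)$ over $Q\succeq0$, and $\operatorname{tr}DF(Q^\star)=v\operatorname{tr}D$.

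Put $G=DK^\star$ and $Z=K^{\star T}DK^\star$. By (7), $F$ and $F_{K^\star}$ agree to first order at $Q^\star$. The gradient of the Lagrangian there is therefore $A-(G+G^T-Z)$. Optimality over the cone makes this matrix negative semidefinite and orthogonal to $Q^\star$. So $(D,G,Z)$ is feasible, and

$$\operatorname{tr}AQ^\star=\operatorname{tr}DF(Q^\star)+\operatorname{tr}\Lambda Z=v\operatorname{tr}D+\operatorname{tr}\Lambda Z.\qquad\square$$

## B. Analysis of Kalman Exponentiated Gradient

**Lemma 3.** *Run Algorithm 1 with any feasible point of (5). Suppose $\|x_t\|_\infty\le1$ and $|||\Theta|||\le R$. Suppose also that, given $x_t$ and the past, $\xi_t=\Theta^Tx_t+\Lambda y_t$ has mean zero and covariance at most $\Xi$. Then $e_t=(\Theta^t-\Theta)^Tx_t$ satisfies*

$$\frac1m\sum_{t=1}^m\mathbb E\,e_t^TAe_t\le v\operatorname{tr}D+\operatorname{tr}\Xi Z.$$

*Proof.* Let $g_t=Kr_t$ and $\phi(u)=\log\big(\frac1n\sum_k\cosh u_k\big)$. At step $t$ we have $\nabla\phi(U_j)=-\Theta^t_j/R$. Also $h^T\nabla^2\phi\,h\le\|h\|_\infty^2$, since the left side is the variance of a variable with values in $\{\pm h_k\}$. Starting from $\phi(0)=0$, the final $U$ therefore satisfies

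$$\phi(U_j)\le\frac1{R^2}\sum_t\Big(-g_{tj}\langle\Theta^t_j,x_t\rangle+\tfrac12g_{tj}^2\Big).$$

On the other hand,

$$\phi(U_j)\ge\|U_j\|_\infty-\log(2n)\ge-\frac1{R^2}\sum_tg_{tj}\langle\Theta_j,x_t\rangle-\log(2n).$$

Together these give $\sum_t(2e_{tj}g_{tj}-g_{tj}^2)\le mv$ for every $j$. Multiply by $D_{jj}$, sum over $j$, and use (9) to obtain

$$\sum_t\big(2e_t^TGr_t-r_t^TZr_t\big)\le mv\operatorname{tr}D.$$

Now substitute $r_t=e_t+\xi_t$. The cross terms have mean zero, so

$$\sum_t\mathbb E\,e_t^T(G+G^T-Z)e_t\le mv\operatorname{tr}D+m\operatorname{tr}\Xi Z.$$

The first constraint of (5) completes the proof. □

## C. Theoretical Analysis

We state three lemmas, prove Theorems 1 and 2, and then prove the lemmas.

The first lemma supplies the correlated inputs for the lower bound. It is a form of a known result on random polytopes (Giannopoulos & Hartzoulaki, 2002; Litvak et al., 2005). The short proof below uses ideas of Montgomery-Smith (1990) and Mendelson (2020).

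**Lemma 4.** *There is a universal $C_0$ with the following property. For all integers $N,s\ge1$, there is a sign matrix $\Phi$ with $N$ rows and at most $Ne^{C_0s}$ columns such that every $h\in\mathbb R^N$ can be written as $h=\Phi\theta$ with*

$$\|\theta\|_1\le2\max\{\|h\|_\infty,\ \|h\|_2/\sqrt s\}.$$

For the second lemma, put $\Gamma=[\Theta;\Lambda]$ and take $\eta=C_1b^{3/2}\chi\sqrt{\ell_\delta/m}$ in (6), with $C_1$ a large universal constant. Define $\hat\Lambda$ by averaging the lower block of $\hat\Gamma$ with its transpose and then zeroing entries of magnitude at most $2b\eta$.

**Lemma 5.** *Under the hypotheses of Theorem 2, with probability at least $1-\delta$,*

$$\|S\Gamma-J\|_\infty\le\eta,\qquad\|S_{xx}-\mathbb Exx^T\|_\infty\le\eta,\qquad\|S_{xy}\|_\infty\le2b\chi,$$

*and $|||\hat\Lambda-\Lambda|||\le4db\eta\le1/(2\chi)$.*

The third lemma shows that such an error changes the formula by only a constant.

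**Lemma 6.** *Let $\hat\Lambda$ be symmetric and $T=\Sigma\hat\Lambda$. If $|||T-I|||\le1/2$, then $\hat\Lambda\succ0$,*

$$\tfrac12\hat\Lambda\preceq T^T\Lambda T\preceq\tfrac32\hat\Lambda,\qquad\text{and}\qquad\Psi_{\hat\Lambda}(M,u)\le8\Psi_\Lambda(M,u)\quad\text{for all }u>0.$$

**Proof of Theorem 1, part 1.** The iterate $\Theta^t$ is independent of $x_t$. By convexity, $\mathbb E\operatorname{Reg}_M(\hat\mu)\le\frac1m\sum_t\mathbb Ee_t^TAe_t$. Apply Lemma 3 with $\Xi=\Lambda$, and then Lemma 2. □

**Proof of Theorem 1, part 2.** Let $Q$ maximize (3). Write $\Psi=\operatorname{tr}AQ$ and $\ell=\log(np)$. We build a Gaussian prior whose posterior error is comparable to $Q/\sqrt{\log m}$.

*Step 1: scales.* Diagonalizing $\Sigma^{1/2}Q\Sigma^{1/2}$ gives a basis $\pi_1,\dots,\pi_p$ and numbers $q_i\ge0$ with

$$\Lambda=\sum_i\pi_i\pi_i^T,\qquad Q=\sum_iq_i\pi_i\pi_i^T,\qquad F(Q)=\sum_i\frac{q_i^2}{1+q_i}\pi_i\pi_i^T.$$

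Let $L=\lceil\log_2m\rceil$, so that $L\le\ell$. Partition the indices into

- $I_0=\{i:q_i>1/2\}$,
- $I_t=\{i:2^{-t-1}<q_i\le2^{-t}\}$ for $0<t<L$,
- $I_L=\{i:q_i\le2^{-L}\}$.

Put $Q_t=\sum_{i\in I_t}q_i\pi_i\pi_i^T$. For $i\in I_t$ with $t<L$, we have $q_i/(1+q_i)\ge2^{-t}/3$. This gives the first inequality in

$$\sum_{t<L}2^{-t}(Q_t)_{jj}\le3v,\qquad Q_{jj}\le6R^2\ell^{-3/2}.\tag{10}$$

The second follows from Lemma 1, the bound $v\le4R^2\ell/m$, and the assumption on $m$.

*Step 2: inputs.* Let $\gamma=c_0/\sqrt L$, for a small universal $c_0\le1/2$. Set

$$N_0=m,\qquad N_t=\lceil\gamma m2^{-t}+\ell\rceil\quad(1\le t\le L).$$

Then $\ell\le N_t\le m$ for all $t$, and $N_L\le3\ell$.

Take $s=\lfloor\log n/(4C_0)\rfloor$. For large $n$, we have $s\ge1$ and $mv/s\le CR^2$. Let $\Phi_t$ be the matrix of Lemma 4 for $(N_t,s)$. These matrices have at most $(L+1)mn^{1/4}\le n$ columns in total.

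To draw $x$, choose independent uniform *contexts* $a_t\in\{1,\dots,N_t\}$ for $0\le t\le L$. Concatenate row $a_t$ of each $\Phi_t$, and pad with zeros. This distribution depends only on $m,n,p$.

*Step 3: prior.* For $i\in I_t$ and $a\le N_t$, draw independent $\zeta_i(a)\sim\mathcal N(0,\gamma q_i)$. Put

$$h_t(a)=\sum_{i\in I_t}\zeta_i(a)\pi_i\in\mathbb R^p.$$

For each output $j$, the vector $h_{tj}=(h_t(a)_j)_{a\le N_t}$ has independent centered Gaussian entries of variance $\sigma_{tj}^2=\gamma(Q_t)_{jj}$. Represent it by Lemma 4, and concatenate the coefficients over $t$ to define $\Theta_j$. Then $\Theta^Tx=\sum_th_t(a_t)$.

The vectors $h_{tj}$ have at most $np$ entries in total, and $N_t\ge\ell$. By Gaussian tail bounds, with probability at least $1-1/192$,

$$\|h_{tj}\|_\infty\le C\sqrt\ell\,\sigma_{tj},\qquad\|h_{tj}\|_2\le C\sqrt{N_t}\,\sigma_{tj}\qquad\text{for all }t,j.$$

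On this event, $\|\Theta_j\|_1\le C\sum_t\sqrt{\gamma(\ell+N_t/s)(Q_t)_{jj}}$. Separate the term $t=0$, apply Cauchy–Schwarz to the others, and use (10):

$$\|\Theta_j\|_1\le C\sqrt{\gamma\Big(\ell Q_{jj}+\frac{3mv}s\Big)}+C\sqrt{L\gamma\Big(4\ell Q_{jj}+\frac{3\gamma mv}s\Big)}\le C\sqrt{c_0}\,R.$$

The last step uses $L\gamma\le c_0\sqrt\ell$ and $L\gamma^2=c_0^2$. For small $c_0$, Assumption 3 thus holds with prior probability at least $1-1/192$.

*Step 4: posterior.* Reveal the contexts of the training samples, which can only help the estimator. In the basis $(\pi_i)$, coordinate $i\in I_t$ of $-\Lambda y$ equals $\zeta_i(a_t)$ plus standard Gaussian noise, independently over $i$. Let $\nu_t(a)$ count the samples with $a_t=a$. Given the data, the $\zeta_i(a)$ are independent Gaussians with variances

$$w_i(a)=\frac{\gamma q_i}{1+\gamma q_i\nu_t(a)}.$$

For $t\ge1$ we have $\gamma q_i\,\mathbb E\nu_t(a)\le1$, so Jensen's inequality gives $\mathbb Ew_i(a)\ge\gamma q_i/2$. For $t=0$, a given context is unseen with probability $(1-1/m)^m\ge1/4$, so $\mathbb Ew_i(a)\ge\gamma q_i/4$.

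The posterior expected regret of any forecast is at least

$$\tau=\sum_t\sum_{i\in I_t}(\pi_i^TA\pi_i)\,\frac1{N_t}\sum_aw_i(a).$$

We have $\tau\le\gamma\Psi$ always, and $\mathbb E\tau\ge\gamma\Psi/4$. Hence $\mathbb P(\tau\ge\gamma\Psi/8)\ge1/8$.

Given the data and any randomness of the estimator, the regret is the squared norm of a possibly noncentered Gaussian vector. Its second moment is therefore at most three times its squared mean. By the Paley–Zygmund inequality, it is at least $\tau/2$ with conditional probability at least $1/12$.

So the regret is at least $\gamma\Psi/16$ with probability at least $1/96$. With probability at least $1/192$, this happens and Assumption 3 also holds. The supremum of the expected regret over the class is thus at least $\gamma\Psi/3072$. □

**Proof of Theorem 2.** *Part 1.* Use the procedure of Section 3.2. Return the zero forecast if (6) is infeasible, if $\hat\Lambda\not\succ0$, or if $|||\hat\Lambda^{-1}|||>2\chi$.

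Condition on a first half of the sample for which Lemma 5 holds. Then $T=\Sigma\hat\Lambda$ satisfies the hypothesis of Lemma 6. Also $|||\hat\Lambda^{-1}|||=|||T^{-1}\Sigma|||\le2\chi$, so all checks pass. The matrix $\tilde\Theta=\Theta T$ satisfies

$$|||\tilde\Theta|||\le2R,\qquad-\hat\Lambda^{-1}\tilde\Theta^Tx=\mu(x),\qquad\tilde\Theta^Tx+\hat\Lambda y=T^T\xi.$$

The noise $T^T\xi$ has covariance at most $\frac32\hat\Lambda$. Apply Lemmas 2 and 3 with $m/2$ samples and radius $2R$, and then Lemma 6 and (8). The conditional expected regret is at most

$$\tfrac32\Psi_{\hat\Lambda}(M,8v)\le96\,\Psi_\Lambda(M,v).$$

It remains to bound the contribution of the failure event. The checks ensure that $\|\hat\mu(x)\|_\infty\le4b\chi$ always, so $e=\Lambda(\hat\mu(x)-\mu(x))$ satisfies $\|e\|_\infty\le5b^2\chi$. The matrix $Q=\mathbb E[ee^T\mathbf 1_{\rm failure}]$ therefore has diagonal at most $25b^4\chi^2\delta$. Since $F(Q)\preceq Q$, the failure event contributes $\operatorname{tr}AQ\le\Psi_\Lambda(M,25b^4\chi^2\delta)$. Adding the two bounds and using (8) proves part 1.

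*Part 2.* On the first half, also compute the Dantzig selector (Candès & Tao, 2007)

$$\Theta^0_j\in\arg\min\{\|\theta\|_1:\|S_{xx}\theta+S_{xy}\hat\Lambda_j\|_\infty\le\eta'\},\qquad\eta'=9db^2\chi\eta.$$

Return zero if this is infeasible or if $|||\Theta^0|||>b$.

On the event of Lemma 5, $\Theta_j$ is feasible. Hence $h=\Theta^0_j-\Theta_j$ satisfies $\|h\|_1\le2b$, and at least half of its $\ell_1$ norm lies on the support of $\Theta_j$. It follows that

$$\|h\|_1^2\le4d\|h\|_2^2\le4db\,h^T(\mathbb Exx^T)h\le4db\,\|h\|_1(2\eta'+2b\eta).$$

Combining this with $|||\tilde\Theta-\Theta|||\le4db^2\chi\eta$ gives $|||\tilde\Theta-\Theta^0|||\le R':=84d^2b^3\chi\eta$.

Run Algorithm 1 with $\hat\Lambda$ and radius $R'$ on the responses $y+\hat\Lambda^{-1}(\Theta^0)^Tx$, and subtract $\hat\Lambda^{-1}(\Theta^0)^Tx$ from its output. The argument of part 1 applies with $8v$ replaced by $4R'^2\log(2n)/m\le C'(\ell_\delta/m)^2$. The forecast is always bounded by a constant depending on $d,b,\chi$, so the failure event contributes at most $C'\Psi_\Lambda(M,\delta)$. □

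### C.1. Proofs of Lemmas

*Proof of Lemma 4.* Let $\mathcal B=\{h:\|h\|_\infty\le1,\ \|h\|_2\le\sqrt s\}$. Fix $w\in\mathbb R^N$, and let $h$ maximize $\langle h,w\rangle$ over $\mathcal B$.

Split the coordinates greedily into consecutive groups $g$ with $\|h_g\|_2\le1$. Any two consecutive groups have total squared norm above one, so there are at most $2s$ groups. By Cauchy–Schwarz, $\langle h,w\rangle\le\sum_g\|w_g\|_2$.

Let $\epsilon$ be a uniform sign vector. Paley–Zygmund and symmetry give $\mathbb P(\langle\epsilon_g,w_g\rangle\ge\|w_g\|_2/2)\ge3/32$ for each group. By independence,

$$\mathbb P\Big(\langle\epsilon,w\rangle\ge\tfrac12\max_{h\in\mathcal B}\langle h,w\rangle\Big)\ge\beta:=(3/32)^{2s}.$$

The $\varepsilon$-net theorem (Haussler & Welzl, 1987) says that, for a family of VC dimension $V$, some set of $O((V/\beta)\log(2/\beta))$ points meets every member of probability at least $\beta$. Halfspaces in $\mathbb R^N$ have VC dimension $N+1$. Take such a net of sign vectors as the columns of $\Phi$. The support function of their convex hull dominates that of $\mathcal B/2$, so the hull contains $\mathcal B/2$. The claim follows by scaling. □

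*Proof of Lemma 5.* Let $z=(x,y)$. Then $S\Gamma$ is an average of independent copies of $z\xi^T$, which has mean $J$. Since $\|\mu(x)\|_\infty\le b\chi$ and $\Sigma_{jj}\le\chi$, each coordinate of $z$ has sub-Gaussian norm $O(b\chi)$. Each coordinate of $\xi$ has sub-Gaussian norm $O(\sqrt b)$.

Bernstein's inequality and a union bound show that, with probability at least $1-\delta$, the matrices $S\Gamma$, $S_{xx}$ and $S_{xy}$ are entrywise within $\eta$ of their means. The assumption on $m$ gives $4db\eta\le1/(2\chi)$, and in particular $\eta\le1$. This proves the three displayed bounds.

On this event, $\Gamma_j$ is feasible in (6), so $|||\hat\Gamma|||\le b$. The identity

$$J^T\hat\Gamma-\Lambda=(J-S\Gamma)^T\hat\Gamma-\Gamma^T(J-S\hat\Gamma)$$

shows that the lower block of $\hat\Gamma$ has entrywise error at most $2b\eta$. Symmetrizing preserves this bound. Thresholding removes every entry outside the true support and leaves error at most $4b\eta$ on it. □

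*Proof of Lemma 6.* The matrix $T$ is similar to the symmetric matrix $\Sigma^{1/2}\hat\Lambda\Sigma^{1/2}$, and its eigenvalues lie within $1/2$ of one. Hence $\frac12\Lambda\preceq\hat\Lambda\preceq\frac32\Lambda$. This gives the bounds on $T^T\Lambda T=\hat\Lambda\Sigma\hat\Lambda$.

Let $\hat Q$ be feasible for $\Psi_{\hat\Lambda}(M,u)$, and put $Q=T^{-T}\hat QT^{-1}$. Then $\Sigma Q\Sigma=\hat\Lambda^{-1}\hat Q\hat\Lambda^{-1}$, so the two objectives agree. Moreover,

$$F(Q)=T^{-T}\hat Q(T^T\Lambda T+\hat Q)^{-1}\hat QT^{-1}\preceq2\,T^{-T}\big[\hat Q(\hat\Lambda+\hat Q)^{-1}\hat Q\big]T^{-1}.$$

The bracketed matrix is positive semidefinite with diagonal at most $u$, so all its entries have magnitude at most $u$. Since $|||T^{-1}|||\le2$, we obtain $F(Q)_{jj}\le8u$. Now apply (8). □

## D. Proofs for the Forecasting Tasks

**Proof of Corollary 1.** For the upper bound, apply Lemma 1 with $A=\Sigma^2/p$ and $D=\|\Sigma\|^2I/p$.

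Under transitivity, every function of $\Sigma$ has constant diagonal. Take $Q=\alpha\Sigma$ with $\alpha^2=vp/\operatorname{tr}\Sigma^3$. It is feasible because $F(Q)\preceq\alpha^2\Sigma^3$, and its objective is the first term of the bound. Next take $Q$ to be the projection onto the top eigenspace of $\Sigma$, scaled to have diagonal $v$. It is feasible because $F(Q)\preceq Q$, and its objective is the second term. □

**Proof of Proposition 1.** The matrix $\Sigma$ has one eigenvalue $\kappa$, with eigenvector $\mathbf 1$, and its other eigenvalues are bounded. Hence $\operatorname{tr}\Sigma^3/p$ and all $\Sigma_{jj}$ are $O(1)$. Its entries are nonnegative, so $|||\Sigma|||=\kappa$. Apply Theorem 2(1) with $b=4$, $\chi=\kappa$ and $\delta=m^{-2}$. By Corollary 1, the expected regret is $O(\sqrt v+v\kappa^2)=O(\sqrt v)$.

For the likelihood, let $x$ be uniform on $\{\pm1\}^n$, and put $\theta=\sqrt{\log n/m}$ and $N=\lfloor\kappa/\theta\rfloor\le n$. Set $\Theta_{kj}=-\theta/\kappa$ for $k\le N$, and zero otherwise. Then $|||\Theta|||\le1$, and $\mu_j(x)=\theta\sum_{k\le N}x_k$ for every $j$. Its variance satisfies $\kappa\theta/2\le N\theta^2\le1$.

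Each $y_j$ has bounded sub-Gaussian norm, $|\mathbb Ex_ky_j|\le\theta$, and $p\le n$. By Bernstein's inequality, the full-sample moments satisfy $\|S_{xy}\|_\infty\le C\theta$ with probability at least $1/2$. At a candidate $(\Lambda',\Theta')$, the terms of the penalized objective that involve $\Theta'$ are

$$2\operatorname{tr}S_{yx}\Theta'+\operatorname{tr}\Lambda'^{-1}\Theta'^TS_{xx}\Theta'+\lambda\sum_{k,j}|\Theta'_{kj}|.$$

When $\lambda>2\|S_{xy}\|_\infty$, this is positive for every $\Theta'\ne0$. The estimator therefore forecasts zero, and its regret is $N\theta^2\ge\kappa\theta/2$. □

**Proof of Theorem 3.** *Part 1.* Apply Lemma 1 with $D$ the projection onto the coordinates in $I$. It gives $\Psi_\Lambda(M_I,u)\le\sqrt{qu}+qu$. Now use Theorem 2(2) with $d=\chi=1$, $b=2$ and $\delta=m^{-2}$.

*Part 2.* We use a constrained risk argument in the style of Brown & Low (1996). Let $\theta^2=(\log q)/m\le1$. Suppose, for a contradiction, that the expected regret is at most $cq\theta^2$ for all models and tasks.

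Split the outputs into $q$ blocks of size $q^2$. Let $I$ contain one uniformly random output from each block. Define

$$f_{jk}=\mathbb E_x[\hat\mu_j(x)x_k],\qquad W_k=\sum_{j\in I}f_{jk}.$$

Let $\mathbb P_0$ be the joint law of $I$ and the data when $\Theta=0$. Bessel's inequality gives $\sum_k\mathbb E_0W_k^2\le cq^2\theta^2$. Since $n\ge q^2$, we can fix $k$ such that $W=W_k$ satisfies $\mathbb E_0W^2\le c\theta^2$.

Under $\mathbb P_1$, draw $I$ in the same way, and let $\mu_j(x)=\theta x_k$ for $j\in I$ and zero otherwise. The assumed regret bound gives

$$\mathbb E_1(W-q\theta)^2\le cq^2\theta^2.\tag{11}$$

The likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is $\prod_{j\in I}L_j$, where

$$L_j=\exp\Big(\theta\sum_tx_{tk}y_{tj}-m\theta^2/2\Big).$$

Under $\mathbb P_0$, the $L_j$ are independent, with mean one and second moment $q$. Write $\langle\cdot\rangle_a$ for the average over block $a$. The likelihood ratio of the data alone is $\prod_a\langle L\rangle_a$, whose second moment is at most $(1+1/q)^q\le e$.

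Put $\bar W_i=\mathbb E_i[W\mid\text{data}]$ and $V=\operatorname{Var}_0(W\mid\text{data})$. Given the data, $\mathbb P_0$ picks uniformly within each block, while $\mathbb P_1$ picks with weights proportional to $L_j$. Both pick independently across blocks. Cauchy–Schwarz gives

$$|\bar W_1-\bar W_0|=\bigg|\sum_a\frac{\big\langle(f_{\cdot k}-\langle f_{\cdot k}\rangle_a)L\big\rangle_a}{\langle L\rangle_a}\bigg|\le\bigg(V\sum_a\frac{\langle L^2\rangle_a}{\langle L\rangle_a^2}\bigg)^{1/2}.$$

Let $\mathcal E$ be the event, determined by the data, that

$$\bar W_0^2+V\le100c\theta^2,\qquad\sum_a\langle L^2\rangle_a\le100q^2,\qquad\min_a\langle L\rangle_a\ge\tfrac12.$$

By Markov's inequality, each of the first two conditions fails with $\mathbb P_0$-probability at most $0.01$. For the third, a Chernoff bound using $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives $\mathbb P_0(\langle L\rangle_a<1/2)\le e^{-q/8}$. Thus $\mathbb P_0(\mathcal E^c)\le0.03$ for large $q$. Cauchy–Schwarz then gives $\mathbb P_1(\mathcal E^c)\le\sqrt{0.03e}<1/2$.

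On $\mathcal E$, we have $|\bar W_1|\le10\sqrt c\,\theta(1+20q)\le q\theta/2$ when $c$ is small. By Jensen's inequality,

$$\mathbb E_1(W-q\theta)^2\ge\mathbb E_1(\bar W_1-q\theta)^2\ge q^2\theta^2/8,$$

which contradicts (11). □
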